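# Differential Phase-contrast Interior Tomography by Negative Moments

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cong and Wang showed that a refractive index distribution that is piecewise polynomial in a region of interest (ROI) is determined by its differential projections through that region. We give a short proof using only mollification, differentiation under the integral sign and the Weierstrass approximation theorem. Its key step is a recursion for negative moments along lines. It needs no inversion formula, Hilbert transform or analyticity. We also give a self-contained proof of the accompanying total variation theorem, and show that the mesh size in that theorem must depend on the competing image.

## 1. Introduction

Soft tissues that absorb x-rays almost equally can often be told apart by the phase shifts they produce. A grating interferometer records the transverse derivative of the phase shift, that is, the derivative of a line integral of the refractive index decrement $\delta$. When the beam is narrower than the specimen, only lines through a region of interest (ROI) are measured.

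Such truncated data do not determine a general image, even if the line integrals themselves are known [1]. For attenuation data, uniqueness is restored when the image is known on a subregion [2, 3], or is piecewise constant or piecewise polynomial in the ROI [4–6].

Cong and Wang [7] obtained uniqueness for differential data, together with a total variation (TV) principle. Their argument combines the analyticity of the difference of two solutions, the relation between differentiated backprojection and the Hilbert transform, and the boundary values of a Cauchy integral. Yang et al. [8] treated higher derivatives of the data by analytic continuation, and Ward et al. [9] developed a one-dimensional theory from the Hilbert transform. Ilmavirta and Mönkkönen [10] removed the polynomial with a differential operator. This reduces uniqueness to the case of a function that vanishes on an open set. They had proved that case in three ways [11]: by differentiating the Riesz kernel and applying the Kelvin transform, by unique continuation for the fractional Laplacian, and by angular Fourier series.

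In this paper, we keep the reduction of [10] and settle the remaining case by a short induction (Lemma 1). The idea of differentiating line integrals to obtain moments comes from Hamaker et al. [12] and from Strichartz's proof of the support theorem [13, 14], where the powers are positive. Polynomial approximation in an inverted variable is used in [11]. Our contribution is to run the moment recursion through negative powers, where scaling forces every constant of integration to vanish. We have not found this argument in the literature.

## 2. Interior Tomography Theory

Write $\Omega_b=\{\mathbf r=(x,y):|\mathbf r|<b\}$. The object is supported in $\Omega_A$, and the ROI is $\Omega_a$, where $0<a<A$. All images are real, integrable and compactly supported. Up to a constant factor, the phase shift produced by an image $u$ is

$$Ru(s,\theta)=\int_{\mathbb R}u(s\theta+t\theta^\perp)\,dt,\qquad \theta\in S^1. \tag{1}$$

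Call $u$ *invisible* if $\partial_sRu=0$ for $|s|<a$. This means that, for each $\theta$, the function $Ru(\cdot,\theta)$ equals a constant almost everywhere on $(-a,a)$. Two images have the same truncated differential data exactly when their difference is invisible.

Let $u_\varepsilon=u*\eta_\varepsilon$, where $\eta_\varepsilon$ is a standard mollifier supported in $\Omega_\varepsilon$. By Fubini's theorem, $Ru_\varepsilon(s,\theta)=\int\eta_\varepsilon(z)Ru(s-z\cdot\theta,\theta)\,dz$. Hence an invisible $u$ satisfies

$$\partial_sRu_\varepsilon(s,\theta)=0\qquad\text{for }|s|<a-\varepsilon. \tag{2}$$

**Lemma 1.** Let $w\in C_c^\infty(\mathbb R^2)$ vanish on a nonempty open set $U$ and have zero integral over every line meeting $U$. Then $w=0$.

**Proof:** For $p\in U$, $v\in\mathbb R^2\setminus\{0\}$ and $k=0,1,2,\dots$, put

$$M_k(p,v)=\int_{\mathbb R}w(p+tv)\,t^{-k}\,dt .$$

The integrand vanishes for small and for large $|t|$, locally uniformly in $(p,v)$. We may therefore differentiate under the integral sign, and obtain

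$$\nabla_vM_{k+1}=\nabla_pM_k. \tag{3}$$

By hypothesis, $M_0\equiv0$. Suppose that $M_k\equiv0$. Since $\mathbb R^2\setminus\{0\}$ is connected, Eq. (3) shows that $M_{k+1}$ does not depend on $v$. But the substitution $\tau=-2t$ gives

$$M_{k+1}(p,-2v)=-(-2)^k\,M_{k+1}(p,v), \tag{4}$$

and $-(-2)^k\ne1$. Thus $M_{k+1}\equiv0$, and by induction all the moments vanish.

Consequently, $g(t)=w(p+tv)$ is orthogonal to every polynomial in $1/t$. Its support is compact and omits $0$, so by the Weierstrass theorem such polynomials approximate $g$ uniformly on that support. Hence $\int g^2=0$. The lines through $p$ cover the plane, so $w=0$. ∎

**Lemma 2.** If an invisible image $u$ equals a polynomial on some open disk $D\subset\Omega_a$, then $u=0$ almost everywhere in $\mathbb R^2$.

**Proof:** Let $N\ge1$ exceed the degree of the polynomial. Let $U$ be the disk concentric with $D$ of half the radius, and let $\varepsilon$ be less than the radius of $U$. Then $w=\partial_x^Nu_\varepsilon$ vanishes on $U$. By Eq. (2),

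$$\int_{\mathbb R}u_\varepsilon(p+t\theta^\perp)\,dt=Ru_\varepsilon(p\cdot\theta,\theta)$$

does not depend on $p=(x,y)\in U$. Applying $\partial_x^N$ shows that $w$ has zero integral over every line meeting $U$, so $w=0$ by Lemma 1. On each horizontal line, $u_\varepsilon$ is therefore a compactly supported polynomial, hence zero. Finally, $u_\varepsilon\to u$ in $L^1$ as $\varepsilon\to0$. ∎

An image is *piecewise polynomial* (or constant, or linear) in $\Omega_a$ if it has that form on each of finitely many open pieces, which fill $\Omega_a$ apart from finitely many $C^1$ arcs of finite length.

**Theorem 1** (Cong and Wang). Let $\delta$ and $h$ be piecewise polynomial in $\Omega_a$, with $\partial_sRh=\partial_sR\delta$ for $|s|<a$ and $\theta\in S^1$. Then $h=\delta$ almost everywhere in the whole plane.

**Proof:** The difference $h-\delta$ is invisible, and it is a polynomial on any disk in $\Omega_a$ that avoids the arcs of both images. Apply Lemma 2. ∎

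This completes the proof of uniqueness. The TV principle compares $\delta$ with images that need not be piecewise polynomial, so it requires one further fact. We derive it by the computation behind Radon's inversion formula [15].

**Lemma 3.** An invisible image $u$ agrees almost everywhere in $\Omega_a$ with a $C^\infty$ function.

**Proof:** Let $0<\varepsilon<\rho<a/2$ and $p\in\Omega_{a-2\rho}$. Let $m(r)$ be the mean of $u_\varepsilon$ over the circle of radius $r$ about $p$, and let $F(q)$ be the mean of $Ru_\varepsilon(p\cdot\theta+q,\theta)$ over $\theta$. With $r=\sqrt{q^2+t^2}$, we have $F(q)=\int_{\mathbb R}m(r)\,dt$. Polar coordinates in the half-plane $q>0$ give

$$\int_0^\infty\frac{F'(q)}q\,dq=\iint_{q>0}\frac{m'(r)}r\,dt\,dq=\pi\int_0^\infty m'(r)\,dr=-\pi u_\varepsilon(p). \tag{5}$$

Fix a smooth $\chi$ with $\chi(q)=0$ for $q\le0$ and $\chi(q)=1/q$ for $q\ge\rho$. By Eq. (2), $F'=0$ on $[0,\rho]$. Hence

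$$\pi u_\varepsilon(p)=-\int_{\mathbb R}\chi F'=\int_{\mathbb R}\chi'F=\int_{\mathbb R^2}u_\varepsilon(z)K(z-p)\,dz, \tag{6}$$

where $K(z)$ is the mean of $\chi'(z\cdot\theta)$ over $\theta$. The kernel $K$ is smooth, bounded and independent of $\varepsilon$. Letting $\varepsilon\to0$ shows that $\pi u$ equals the smooth function $p\mapsto\int u(z)K(z-p)\,dz$ almost everywhere in $\Omega_{a-2\rho}$. Since $\rho$ can be arbitrarily small, the lemma follows. ∎

As in [5, 7], the images in the TV principle are *piecewise smooth*: off finitely many arcs, they are smooth and each derivative is bounded. On the arcs we assign the upper limit of the means over shrinking disks. Suppose two such images have the same data. By Lemma 3, their difference is then smooth at every point of $\Omega_a$, and by continuity each of its derivatives is bounded there.

On a square mesh of size $d$, define

$$\Delta f(p)=\big(f(p+de_j)-f(p)\big)_{j=1,2},\qquad \mathrm{TV}_d(f)=\sum_p\|\Delta f(p)\|. \tag{7}$$

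The sum runs over the nodes whose stencil lies in $\Omega_a$. The $\ell^1$ norm gives the anisotropic TV and the $\ell^2$ norm gives the isotropic TV. What follows holds for both.

**Theorem 2** (Cong and Wang). Let $\delta\ne h$ be piecewise smooth images with the same truncated differential data, and let $\delta$ be piecewise constant in $\Omega_a$. Then $\mathrm{TV}_d(\delta)<\mathrm{TV}_d(h)$ for all sufficiently small $d$.

**Proof:** We split the mesh as in [7]. Put $u=h-\delta$, let $\Gamma\subset\Omega_a$ be the union of the arcs separating the pieces of $\delta$, and let $B$ consist of the nodes in Eq. (7) at distance at most $d$ from $\Gamma$. An arc of length $L$ is covered by at most $L/d+1$ disks of radius $d$, so $\#B=O(1/d)$. Off $B$ we have $\Delta\delta=0$. Using the triangle inequality on $B$, we obtain

$$\mathrm{TV}_d(h)-\mathrm{TV}_d(\delta)\ \ge\ \mathrm{TV}_d(u)-2\sum_{p\in B}\|\Delta u(p)\|. \tag{8}$$

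By Taylor's formula, $\Delta u=d\,\nabla u+O(d^2)$ uniformly. Thus the sum over $B$ is $O(1)$, while convergence of Riemann sums gives

$$d\,\mathrm{TV}_d(u)\to\int_{\Omega_a}\|\nabla u\|.$$

This integral is positive, since otherwise $u$ would be constant in $\Omega_a$ and Lemma 2 would give $h=\delta$. The right side of Eq. (8) therefore tends to $+\infty$. ∎

The mesh in [7] may also contain cells that protrude from $\Omega_a$, with $\delta$ taken to be constant on each cell that misses $\Gamma$. These cells do not affect Theorem 2. Those that miss $\Gamma$ contribute nonnegatively to the left side of Eq. (8). The others contribute $O(1)$ each, and there are $o(1/d)$ of them, because the length of $\Gamma$ within $3d$ of $\partial\Omega_a$ tends to zero.

**Corollary.** Theorem 2 holds for $\delta$ piecewise linear in $\Omega_a$ if $\mathrm{TV}_d$ is replaced by the second-order variation $\mathrm{TV}^2_d$, defined by Eq. (7) with

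$$\Delta^2f(p)=\big(f(p+de_j)-2f(p)+f(p-de_j)\big)_{j=1,2}$$

in place of $\Delta f(p)$.

**Proof:** Eq. (8) holds for $\Delta^2$, since $\Delta^2\delta=0$ off $B$. Now $\Delta^2u=d^2(u_{xx},u_{yy})+O(d^3)$. Thus the sum over $B$ is $O(d)$, while $\mathrm{TV}_d^2(u)\to\int_{\Omega_a}\|(u_{xx},u_{yy})\|$. If this integral were zero, all third derivatives of $u$ would vanish in $\Omega_a$. Then $u$ would be a polynomial there, and Lemma 2 would give $h=\delta$. ∎

## 3. A Fixed Numerical Mesh

In Theorem 2, as in the proof in [7], how small $d$ must be depends on $h$. The following example, which is not needed for the proofs above, shows that this dependence cannot be removed.

**Proposition.** For every image $\delta$ and every mesh, there is a smooth invisible $u$ supported in $\Omega_A$ such that $\mathrm{TV}_d(\delta+u)=0$.

**Proof:** Choose $a<b<A$ and $0<2\varepsilon<\min(b-a,A-b)$. The function equal to $(b^2-|\mathbf r|^2)^{-1/2}$ in $\Omega_b$ and zero elsewhere has integral $\pi$ over every line meeting $\Omega_b$. Let $g$ be its convolution with $\eta_\varepsilon$. For $|z|<\varepsilon$, the translate $g(\cdot+z)$ is invisible and supported in $\Omega_A$.

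Let $p_1,\dots,p_n$ be the nodes in $\Omega_a$. We claim that the vectors $(g(p_j+z))_{j=1}^n$, $|z|<\varepsilon$, span $\mathbb R^n$. Suppose $c$ is orthogonal to all of them. Then $w(z)=\sum_jc_jg(p_j+z)$ vanishes on $\Omega_\varepsilon$, and $Rw=\pi\sum_jc_j$ for $|s|<\varepsilon$. Lemma 2, with ROI $\Omega_\varepsilon$, gives $w=0$. Taking Fourier transforms and using $\hat g(0)>0$, we find that $\sum_jc_je^{ip_j\cdot\xi}=0$ near $\xi=0$. Hence $c=0$, which proves the claim.

Some finite linear combination $u$ of the translates therefore satisfies $u(p_j)=-\delta(p_j)$ for all $j$. ∎

## 4. Discussions and Conclusion

Uniqueness for the differential phase-contrast interior problem follows from the recursion (3) and the scaling law (4). These two identities replace the backprojection formula and the complex analysis in [7], and the kernel computations in [11]. Lemma 2 also shows how little prior information is needed: the images may be merely integrable, provided their difference is a polynomial on one small disk in the ROI.

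The TV principle and its second-order version need, in addition, only the smoothness given by Lemma 3. They compare the true image with each fixed competitor as the mesh is refined. By Section 3, they do not by themselves guarantee exact recovery on a fixed mesh. We have not addressed stability under noise.
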